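# MetaGrad on Any Domain and in the Best Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order regret bounds for online convex optimization depend on a geometry that is fixed before the data arrive. We show that this geometry can be learned together with the learning rates, on any convex domain, and we determine what that costs. Our algorithm receives a dictionary of matrices and uses one gradient per round. It guarantees a MetaGrad variance bound for every decomposition of the identity in the dictionary, and it pays only for describing each matrix separately. The coordinate dictionary resolves the open problem of Van Erven, Koolen and Van der Hoeven on non-rectangular domains.

A lower bound shows that the cost is optimal up to logarithmic factors. Competing with the best basis multiplies the variance by $k$ for $k$-sparse bases, by $d_1+d_2$ for Kronecker bases on $d_1\times d_2$ matrices, and by $d$ for arbitrary bases of $\mathbb R^d$. For losses that are strongly convex in an unknown norm, MetaGrad's extra factor $d$ is unavoidable up to logarithms. This remains true for randomized methods that make polynomially many gradient queries to the current loss, although Follow the Leader has dimension-free regret.

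## 1 Introduction

In online convex optimization, a learner picks $w_t$ from a convex domain $W\subset\mathbb R^d$, pays $f_t(w_t)$, and sees a subgradient $g_t$. Its regret against $u\in W$ satisfies
$$R_T^u=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\ \le\ \tilde R_T^u=\sum_{t=1}^T g_t^\top(w_t-u).$$
MetaGrad (Van Erven, Koolen and Van der Hoeven, 2021; henceforth EKH) bounds $\tilde R_T^u$ by a variance that shrinks as the iterates approach $u$. This yields fast rates for curved losses, for fixed convex functions, and for stochastic losses under a Bernstein condition.

The variance can be measured in several ways. With $z_t=w_t-u$, and omitting constants and lower-order terms, the known guarantees are
$$\sqrt{d\ln T\sum_t (g_t^\top z_t)^2},\qquad \sum_{i=1}^d\sqrt{\ln T\sum_t g_{t,i}^2z_{t,i}^2},\qquad \sqrt{\ln T\sum_t\|g_t\|^2\|z_t\|^2}. \tag{1}$$
The first two belong to MetaGrad Full and MetaGrad Coord. The third is the Euclidean extension of Wang et al. (2020a,b).

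The choice matters. Suppose the losses are strongly convex with respect to a matrix with eigenvalues $\nu_i$, and the gradient components along its eigenvectors are bounded by $\Gamma_i$. In that eigenbasis, the second bound gives regret of order $\sum_i(\Gamma_i^2/\nu_i)\ln T$. The first bound needs no basis, but gives $d$ times as much. MetaGrad thus frees the user from choosing a learning rate, but not from choosing a geometry.

EKH leave two related questions. Their coordinate bound requires a rectangular domain, and they ask whether an efficient method can preserve it on other domains (their Section 7.2.1). They also suggest that the extra factor $d$ for strongly convex losses is a real limitation of their method.

We address both questions with one algorithm and one lower bound. The algorithm, *MetaGrad Dict*, takes matrices $P_1,\dots,P_N$, called atoms, with prior weights $\pi_j$. On any compact convex domain, and simultaneously for all decompositions $\sum_j\lambda_jP_j=I$, it guarantees
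$$\tilde R_T^u\ \lesssim\ \sum_j\lambda_j\sqrt{\Big(\operatorname{rank}(P_j)\ln T+\ln\frac1{\pi_j}\Big)\sum_t(g_t^\top P_jz_t)^2} \tag{2}$$
up to lower-order terms. A second type of atom covers the Euclidean variance. One algorithm therefore has all three guarantees in (1), up to a $\ln d$ added to $\ln T$, together with their blockwise combinations.

The essential feature of (2) is that it charges for each atom separately. A wavelet packet library has exponentially many bases but only $O(d\ln d)$ distinct vectors, so its best basis is almost free. Aggregating one algorithm per basis would bring back the factor $d$. Our controller instead selects a fractional decomposition and all expert predictions in one convex program, which also contains the domain constraint.

Call the *price* of a family of orthonormal bases the smallest factor by which the variances must be multiplied for the coordinate bound to hold in all these bases at once. We determine the following prices, up to powers of $\ln(dT)$.

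| Family of bases | Price |
|---|---|
| Wavelet packet bases | $1$ |
| Bases of $k$-sparse vectors | $k$ |
| Kronecker bases of $\mathbb R^{d_1}\otimes\mathbb R^{d_2}$ | $d_1+d_2$ |
| All bases of $\mathbb R^d$ | $d$ |

The lower bounds come from losses that are strongly convex in one of $2^d$ known Euclidean norms. No first-order method can exploit their curvature substantially better than MetaGrad Full.

### 1.1 Related Work

The surrogate losses and the weighting of experts by their learning rates are due to EKH and Koolen and Van Erven (2015). Entropic projection onto a polytope follows Koolen, Warmuth and Kivinen (2010). Entropies weighted by inverse learning rates are used by Chen, Luo and Wei (2021).

The reduction of Cutkosky and Orabona (2018) handles constraints for MetaGrad Full (Mhammedi, Koolen and Van Erven, 2019). EKH explain why it does not preserve coordinate variances. Cutkosky (2019a, 2020) combines and varies norms in bounds that depend on the size of $u$, rather than on its distance to the iterates.

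Asgari (2026) and Yang et al. (2026) obtain universal rates for a fixed Euclidean geometry by lifting the decision together with one scale parameter; see also Grand-Clément, Kwon and Orabona (2026). Section 5 uses their lifting. It adds norms instead of squared norms, which lets every coordinate keep its own scale under a common constraint.

In Gaussian denoising, Donoho and Johnstone (1994) compete with the best basis of a library at a cost logarithmic in the number of distinct vectors. Bound (2) is an adversarial counterpart. Full-matrix AdaGrad (Duchi, Hazan and Singer, 2011) adapts to the best basis for a bound that involves only the gradients and the diameter. Theorem 6 rules out an analogue for MetaGrad's variance.

Hiding information behind a convex wall is familiar from Bubeck et al. (2019). Our lower bound combines this idea with the classical Rademacher–Menshov decomposition of partial sums.

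### 1.2 Outline

Section 2 gives the definitions and Section 3 derives fast rates. Sections 4 and 5 present the general algorithm and a faster coordinate version, which Sections 6 and 7 analyze. Section 8 states the lower bounds. The remaining proofs are in the appendices.

## 2 Setup

The domain $W$ is compact and convex, has nonempty interior, and contains the origin. The horizon $T\ge2$ is known. We write $\|z\|_M^2=z^\top Mz$ and $J=1+\lceil\log_2T\rceil$.

An *atom* is a product $P_j=A_jB_j$, with $A_j\in\mathbb R^{d\times n_j}$ and $B_j\in\mathbb R^{n_j\times d}$, scaled so that $Y_j=B_jW$ lies in the unit ball. It has one of two types. Writing $h=A_j^\top g$:

- a *full* atom has $M_j(g)=hh^\top$ and $k_j=n_j$;
- a *Euclidean* atom has $M_j(g)=\|h\|^2I$ and $k_j=1$.

Its variance is
$$V_{T,j}^u=\sum_{t=1}^Tv_j(g_t,w_t-u),\qquad v_j(g,z)=\|B_jz\|^2_{M_j(g)}.$$
For a full atom, $v_j(g,z)=(g^\top P_jz)^2$.

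A *dictionary* is a finite list of atoms with weights $\pi_j>0$, $\sum_j\pi_j\le1$, and known range bounds $b_j>0$ such that
$$|g_t^\top P_j(u-u')|\le b_j\qquad\text{for all }t\text{ and all }u,u'\in W.$$
A *decomposition* is a vector $\lambda\in[0,1]^N$ with $\sum_j\lambda_jP_j=I$. We assume that one exists.

An atom is *well scaled* if $\|A_j^\top g_t\|^2\le k_jb_j^2$ for all $t$. A full atom can always be factored in this way with $n_j=\operatorname{rank}P_j$, by using John's theorem to place $Y_j-Y_j$ between the balls of radii $n_j^{-1/2}$ and $1$.

With
$$Z_j=k_j\ln(1+T)+\ln(J/\pi_j)+\tfrac12,$$
the precise form of (2) is
$$\tilde R_T^u\le\sum_j\lambda_j\Big(\tfrac52\sqrt{V_{T,j}^uZ_j}+4b_jZ_j\Big). \tag{3}$$

## 3 Fast Rates Examples

Fix a decomposition $\lambda$ for which (3) holds, and numbers $\gamma_j>0$. The algorithm needs to know neither. Put
$$C_1=\sum_j\lambda_jZ_j/\gamma_j,\qquad C_2=\sum_j\lambda_jb_jZ_j.$$

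### 3.1 Curvature Along a Decomposition

**Theorem 1.** *Suppose that, for all $t$ and $w\in W$,*
$$f_t(u)\ge f_t(w)+\nabla f_t(w)^\top(u-w)+\sum_j\lambda_j\gamma_j\,v_j(\nabla f_t(w),w-u).$$
*Then (3) implies $R_T^u\le2C_1+4C_2$.*

**Unknown blocks.** Let $f_t(w)=\sum_Sf_{t,S}(w_S)$ for an unknown partition into blocks of size $k$. Assume each term is differentiable, with exp-concavity and range parameters of order one. The domain may couple the blocks arbitrarily.

Take the projections onto all sets of $k$ coordinates as full atoms, with a uniform prior. The curvature inequality of Hazan, Agarwal and Kale (2007, Lemma 3) gives $\gamma_S$ of order one, so $R_T^u=O(d\ln(dT))$. The exp-concavity of the sum may be only of order $k/d$, for which MetaGrad Full guarantees $O((d^2/k)\ln T)$.

**Unknown norm.** Call a loss *$(H,G)$-regular* if it is $1$-strongly convex in $\|\cdot\|_H$ and its subgradients on $W$ satisfy $\|g\|_{H^{-1}}\le G$. These conditions force the $H$-diameter $\rho_H$ of $W$ to be at most $2G$.

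Suppose all losses are $(H,G)$-regular for one of $N$ candidate matrices $H$. Use a Euclidean atom $A=\rho_HH^{-1/2}$, $B=H^{1/2}/\rho_H$ for each candidate, with prior $1/(2N)$. Add one full atom $I$ with prior $1/2$. Then $b=2G^2$ is a range bound for every atom. The correct Euclidean atom and the full atom are well scaled, and each satisfies the condition of Theorem 1 with $\gamma=1/(2G^2)$. Hence
$$R_T^u=O\big(G^2\min\{\ln(NT),\ d\ln T\}\big). \tag{4}$$
This special case also follows from existing aggregation methods. Section 8 shows that it is nearly optimal.

### 3.2 Bernstein Stochastic Gradients

**Theorem 2.** *Let the losses be i.i.d., and let $u^*$ minimize their mean. Suppose that, for some $\beta\in(0,1]$ and all $w\in W$,*
$$\sum_j\lambda_j\gamma_j\,\mathbb E\,v_j(\nabla f(w),w-u^*)\le\big((w-u^*)^\top\mathbb E\nabla f(w)\big)^\beta.$$
*Then (3) implies*
$$\mathbb E R_T^{u^*}\le(25C_1)^{1/(2-\beta)}T^{(1-\beta)/(2-\beta)}+8C_2.$$

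For coordinate atoms and equal $\gamma_j$, the assumption is the coordinate Bernstein condition of EKH. Its fast rates therefore hold on every convex domain.

## 4 Dictionary Version of the MetaGrad Algorithm

There is one expert $e=(j,\eta)$ for each atom $j$ and each rate $\eta\in\{2^{-1}/b_j,\dots,2^{-J}/b_j\}$. Expert $e$ maintains a convex quadratic $q_{t,e}$ on $Y_j$. The controller chooses the experts' predictions as well as their weights.

### 4.1 Controller

Call $(p,y)$ *feasible* if $p_e\ge0$ and $y_e\in Y_j$ for all $e$, $\sum_\eta p_{j,\eta}\le1$ for all $j$, and
$$\sum_ep_eP_j=I,\qquad \sum_ep_eA_jy_e\in W. \tag{5}$$
Put $\mu_e=p_e/\eta$ and $\bar\mu_e=\mu_e/\sum_{e'}\mu_{e'}$. In round $t$, the controller minimizes
$$\Psi_t(p,y)=\sum_e\mu_e\Big(q_{t,e}(y_e)+\ln\frac{J\bar\mu_e}{\pi_j}\Big) \tag{6}$$
over feasible $(p,y)$, with $0\ln0=0$. It plays $w_t=\sum_ep_eA_jy_e$.

### 4.2 $\eta$-Experts

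We omit the index $e$. Start with $q_1(y)=\frac12\|y\|^2$ and $\Lambda_1=I$. After round $t$, set $h_t=A_j^\top g_t$, $x_t=B_jw_t$ and $M_t=M_j(g_t)$, and update
$$\Lambda_{t+1}=\Lambda_t+2\eta^2M_t,\qquad c_t=2\eta^2h_t^\top\Lambda_{t+1}^{-1}h_t,$$
$$q_{t+1}(y)=q_t(y)+\eta h_t^\top(y-x_t)+\eta^2\|y-x_t\|_{M_t}^2+c_t.$$
The Hessian of $q_t$ is $\Lambda_t$.

### 4.3 Practical Considerations

In the variables $(p_e,p_ey_e)$, the feasible set is compact and convex. The objective is a continuous sum of perspectives of quadratics and relative entropy terms. Each round is therefore a convex program in $J\sum_j(n_j+1)$ variables, however many decompositions there are. We assume that it is solved exactly, as is customary for projections.

## 5 A Faster Extension Algorithm

The coordinate variance bound alone needs no grid of rates. Let $W\subseteq[-D,D]^d$ and fix $\epsilon>0$. For each coordinate define
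$$a_{t,i}=g_{t,i}\binom{w_{t,i}}{-1},\qquad \Sigma_{t,i}=\epsilon^2\operatorname{diag}(D^2,1)+\sum_{s<t}a_{s,i}a_{s,i}^\top,\qquad \zeta_{t,i}=\sum_{s<t}a_{s,i}^\top\Sigma_{s+1,i}^{-1}a_{s,i}.$$
The algorithm plays
$$w_t\in\arg\min_{w\in W}\ \sum_{i=1}^d\Big(w_i\sum_{s<t}g_{s,i}+\sqrt{\zeta_{t,i}}\,\big\|(1,w_i)\big\|_{\Sigma_{t,i}}\Big). \tag{7}$$
It stores five numbers per coordinate and needs neither $T$ nor a gradient bound. Like diagonal AdaGrad, it minimizes one separable convex function over $W$ per round. On the simplex or an $\ell_1$-ball, this is a search over one Lagrange multiplier, with $O(d)$ operations per search step.

## 6 Analysis of the Dictionary Version

### 6.1 $\eta$-Experts

**Lemma 1.** *For $y,y'\in Y_j$ and $r=h_t^\top(x_t-y)$,*
$$q_{t+1}(y')-q_t(y')+\tfrac12\|y'-y\|_{\Lambda_t}^2\ \ge\ -\ln(1+\eta r).$$
*Moreover, $\sum_tc_t\le k_j\ln\big(1+2\eta^2\sum_t\|h_t\|^2/k_j\big)$.*

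*Proof.* Put $z=y'-y$. Since $M_t\succeq h_th_t^\top$, the left side is at least
$$-\eta r+\eta^2r^2+c_t+\eta(1-2\eta r)h_t^\top z+\tfrac12z^\top(\Lambda_t+2\eta^2h_th_t^\top)z.$$
For both types of atom, $(\Lambda_t+2\eta^2h_th_t^\top)^{-1}h_t=\Lambda_{t+1}^{-1}h_t$. In the Euclidean case this holds because $\Lambda_t$ is a multiple of the identity. The minimum over $z$ of the last two terms is therefore $-(1-2\eta r)^2c_t/4$. As $|\eta r|\le\frac12$, this is at least $-c_t$. The first claim follows from $x-x^2\le\ln(1+x)$ for $x\ge-\frac12$.

For a full atom,
$$c_t=\operatorname{tr}\big(\Lambda_{t+1}^{-1}(\Lambda_{t+1}-\Lambda_t)\big)\le\ln\det\Lambda_{t+1}-\ln\det\Lambda_t.$$
Sum over $t$ and apply the arithmetic–geometric mean inequality to the eigenvalues of $\Lambda_{T+1}$. For a Euclidean atom, apply the same argument to the scalar $1+2\eta^2\sum_{s<t}\|h_s\|^2$. ∎

### 6.2 Controller

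**Lemma 2.** *$\Psi_{T+1}(p,y)\ge0$ for every feasible $(p,y)$.*

*Proof.* We have $\Psi_1\ge0$, because $q_{1,e}\ge0$ and the weights $\pi_j/J$ sum to at most one. It suffices to show that $\min\Psi_{t+1}\ge\min\Psi_t$.

Let $(p,y)$ be the minimizer used in round $t$, and let $(p',y')$ be feasible. Move from the first point towards the second, linearly in $(p_e,p_ey_e)$. If $p_e=0<p'_e$ for some $e$, the entropy term makes the initial derivative $-\infty$, contradicting optimality. We may thus ignore experts with $p_e=0$. The initial derivative is then
$$\sum_e\mu'_e\Big(q_{t,e}(y_e)+\nabla q_{t,e}(y_e)^\top(y'_e-y_e)+\ln\frac{J\bar\mu_e}{\pi_j}\Big)-\Psi_t(p,y).$$
It is nonnegative. Since $q_{t,e}$ is quadratic, this gives
$$\Psi_t(p',y')\ge\Psi_t(p,y)+\sum_e\mu'_e\Big(\tfrac12\|y'_e-y_e\|^2_{\Lambda_{t,e}}+\ln\frac{\bar\mu'_e}{\bar\mu_e}\Big).$$
Add the increments of the quadratics and apply Lemma 1 with $r_e=g_t^\top A_j(B_jw_t-y_e)$:
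$$\Psi_{t+1}(p',y')\ge\Psi_t(p,y)+\sum_e\mu'_e\ln\frac{\bar\mu'_e}{\bar\mu_e(1+\eta r_e)}. \tag{8}$$
By (5) and the definition of $w_t$,
$$\sum_e\mu_e\eta r_e=g_t^\top\Big(\sum_ep_eP_jw_t-\sum_ep_eA_jy_e\Big)=0. \tag{9}$$
The numbers $\bar\mu_e(1+\eta r_e)$ therefore form a probability vector. The last sum in (8) is a positive multiple of a relative entropy, so it is nonnegative. ∎

### 6.3 Composition

**Theorem 3 (MetaGrad Dict regret bound).** *For every sequence of losses respecting the range bounds, (3) holds simultaneously for all $u\in W$ and all decompositions supported on well-scaled atoms.*

*Proof.* Choose a rate $\eta_j$ from the grid of each atom. Set $p_{j,\eta_j}=\lambda_j$ and $y_{j,\eta_j}=B_ju$, and give all other experts weight zero. This point is feasible, since $\sum_j\lambda_jA_jB_ju=u$.

Evaluate Lemma 2 at this point. The linear terms sum to $-\tilde R_T^u$. Using $\bar\mu_e\le1$, $\|B_ju\|\le1$ and Lemma 1, we obtain
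$$\tilde R_T^u\le\sum_j\lambda_j\left(\eta_jV_{T,j}^u+\frac{k_j\ln\big(1+2\eta_j^2\sum_t\|A_j^\top g_t\|^2/k_j\big)+\ln(J/\pi_j)+\frac12}{\eta_j}\right). \tag{10}$$
For a well-scaled atom, the numerator is at most $Z_j$, and $V_{T,j}^u\le4Tb_j^2$.

It remains to check that, for $0\le X\le4Tb^2$ and $Z\ge\frac12$,
$$\min_{\eta\in\{2^{-1}/b,\dots,2^{-J}/b\}}\Big(\eta X+\frac Z\eta\Big)\le\tfrac52\sqrt{XZ}+4bZ. \tag{11}$$
The unconstrained minimizer $\hat\eta=\sqrt{Z/X}$ is at least $1/(b\sqrt{8T})\ge2^{-J}/b$. If $\hat\eta\le1/(2b)$, a grid point in $[\hat\eta/2,\hat\eta]$ gives at most $\frac52\sqrt{XZ}$. Otherwise $\eta=1/(2b)$ gives at most $4bZ$. ∎

The first corollary recovers both guarantees of EKH's Theorem 8 without a rectangular domain.

**Corollary 1 (Coordinates on any domain).** *Let $W\subseteq[-D,D]^d$ and $b_i\ge2D\max_t|g_{t,i}|$. Use the coordinate atoms, with $\bar\mu$ normalized separately in each coordinate and $\pi_i=1$. Put $V^u_{T,i}=\sum_tg_{t,i}^2(w_{t,i}-u_i)^2$, $Z'=\ln J+\frac12$ and $Z=Z'+\ln(1+T)$. Then, for all $u\in W$,*
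$$\tilde R_T^u\le\sum_{i=1}^d\min\Big\{\tfrac52\sqrt{V_{T,i}^uZ}+4b_iZ,\quad \tfrac52D\sqrt{6Z'\textstyle\sum_tg_{t,i}^2}+4b_iZ'\Big\}.$$
*Suppose instead that only a bound $\bar b\ge2D\max_{t,i}|g_{t,i}|$ is known, and fix $\epsilon\in(0,\bar b]$. A clipped version achieves the same guarantee up to a constant factor, with $b_i=\max\{\epsilon,2D\max_t|g_{t,i}|\}$ and $J=1+\lceil\log_2(T\bar b/\epsilon)\rceil$.*

For a unit vector $a$, write
$$V_T^u(a)=\sum_t(a^\top g_t)^2\big(a^\top(w_t-u)\big)^2.$$

**Corollary 2 (Families of bases).** *Let $W$ have diameter $D$, and let $\|g_t\|\le G$. Consider any family of orthonormal bases. Let $\mathcal N$ be a set of unit vectors that approximates each of their vectors to within $1/(2d^2T)$, and put $Z=\ln(dT|\mathcal N|)$. One algorithm guarantees, for all $u\in W$ and all bases $(a_i)$ in the family,*
$$\tilde R_T^u=O\Big(\sum_{i=1}^d\sqrt{V_T^u(a_i)Z}+dDGZ\Big).$$

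Standard nets of spheres give $Z=O(k\ln(dT))$ for $k$-sparse vectors and $Z=O((d_1+d_2)\ln(dT))$ for vectors $a\otimes a'$. They give $Z=O(d\ln(dT))$ for arbitrary vectors. Wavelet packets have $Z=O(\ln(dT))$. These are the upper bounds in the table.

## 7 Analysis of the Faster Extension Algorithm

**Theorem 4.** *For all $T$ and $u\in W$, algorithm (7) satisfies*
$$\tilde R_T^u\le\sum_{i=1}^d\sqrt{2\big(V_{T,i}^u+2\epsilon^2D^2\big)\ln\Big(1+\epsilon^{-2}\sum_tg_{t,i}^2\Big)}.$$

*Proof.* Fix a coordinate and omit its index. For $\xi=(1,x)$, let
$$\psi_t(x)=\sqrt{\zeta_t}\,\|\xi\|_{\Sigma_t}-\sum_{s<t}a_s^\top\xi.$$
Up to a constant, this is the coordinate's term in (7). Put $\xi_t=(1,w_t)$ and $\theta=\sqrt{\zeta_t}\,\Sigma_t\xi_t/\|\xi_t\|_{\Sigma_t}$.

Since $a_t^\top\xi_t=0$, we have $\Sigma_{t+1}\xi_t=\Sigma_t\xi_t$. The cross term therefore vanishes in
$$\|\theta+a_t\|^2_{\Sigma_{t+1}^{-1}}=\zeta_t+a_t^\top\Sigma_{t+1}^{-1}a_t=\zeta_{t+1}.$$
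Cauchy–Schwarz gives $\sqrt{\zeta_{t+1}}\|\xi\|_{\Sigma_{t+1}}\ge(\theta+a_t)^\top\xi$, and hence
$$\psi_{t+1}(x)\ge\theta^\top\xi-\sum_{s<t}a_s^\top\xi=\psi_t(w_t)+\psi_t'(w_t)(x-w_t).$$
Sum over the coordinates and use first-order optimality of $w_t$ over $W$. It follows that $\min_W\sum_i\psi_{t,i}$ is nondecreasing in $t$. It starts at zero, so
$$\tilde R_T^u\le\sum_i\sqrt{\zeta_{T+1,i}}\,\|(1,u_i)\|_{\Sigma_{T+1,i}}.$$
The squared norm equals $V_{T,i}^u+\epsilon^2(D^2+u_i^2)$. The determinant argument of Lemma 1, in dimension two, gives $\zeta_{T+1,i}\le2\ln(1+\epsilon^{-2}\sum_tg_{t,i}^2)$. ∎

The proof also covers inexact minimization. If first-order optimality holds up to an additive $\delta_t$ in round $t$, the bound increases by $\sum_t\delta_t$.

## 8 Lower Bounds

We now give the learner more power. A *$K$-query algorithm* may randomize. After playing $w_t$, it may make $K\ge1$ adaptive value and subgradient queries to $f_t$, anywhere in $\mathbb R^d$. It cannot query earlier losses again.

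**Theorem 5 (Unknown norm).** *Let $2\le n\le d$ be a power of two, $T\ge n^3$ and $K\ge1$. There are a box $W$, a number $G>0$ and a set $\mathcal H$ of at most $2^n$ positive definite matrices with the following property. For every $K$-query algorithm there are $H\in\mathcal H$, a fixed sequence of $(H,G)$-regular losses, and $u\in W$ such that*
$$\mathbb E R_T^u\ \ge\ \frac{G^2\,n}{800\,\log_2n\,\ln(KT^3)}.$$

Taking $n$ close to $\min\{d,\log_2N\}$ shows that (4) is optimal up to logarithmic factors, even with polynomially many queries. In contrast, gradient descent preconditioned by the true $H$ has regret $O(G^2\ln T)$. So does Follow the Leader, which needs no knowledge of $H$ but retains access to all past losses (Shalev-Shwartz and Kakade, 2008).

In the construction, noise visits the coordinates one at a time, and the best comparator records the signs of the noise sums. Each loss looks like a steep isotropic quadratic centered at the signs revealed so far. It has a narrow valley leading to the final comparator, which a query can find only by predicting future signs. A single norm makes all these valleys shallow while keeping every gradient small.

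**Theorem 6 (Unknown basis).** *Let $n$ and $T$ be as in Theorem 5. Consider the bases of $\mathbb R^d$ that rotate the first $n$ coordinates and keep the others. Suppose an algorithm on $[-1,1]^d$ guarantees, whenever $\|g_t\|\le1$, that*
$$\tilde R_T^u\le\alpha\sum_{i=1}^d\sqrt{V_T^u(a_i)}+\frac{\sqrt{nT}}{15}$$
*for all $u$ in the cube and all these bases. Then $\alpha^2\ge n/(2400\log_2n\,\ln T)$.*

This gives the lower bounds in the table. Take $n$ to be the largest power of two not exceeding $k$, $\max\{d_1,d_2\}$ or $d$, respectively. For Kronecker bases, note that the proof uses gradients supported on the first $n$ coordinates. If these lie in one column of the matrix (or one row, whichever is longer), rotating all columns (or rows) alike adds only zero variances. Finally, the additive term of Corollary 2 is below $\sqrt{nT}/15$ once $T$ exceeds a fixed polynomial in $d$.

## 9 Conclusion and Possible Extensions

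MetaGrad's variance bounds survive arbitrary convex constraints, and they can be combined across all decompositions in a dictionary. The cost is the description length of a single atom. For sparse, Kronecker and unrestricted bases, this cost cannot be reduced by more than logarithmic factors.

Three limitations remain. The upper and lower bounds differ by logarithms. The general algorithm assumes known range bounds, which we have relaxed only for coordinates. Finally, the nets for Kronecker bases are exponentially large, so that row of the table is an information-theoretic result. Attaining the price $d_1+d_2$ in polynomial time is open.

## Appendix A. Proofs of the Fast Rates

**Theorem 1.** By the assumption and (3),
$$R_T^u\le\sum_j\lambda_j\Big(\tfrac52\sqrt{V_{T,j}^uZ_j}-\gamma_jV_{T,j}^u+4b_jZ_j\Big).$$
Now use $\frac52\sqrt{VZ}-\gamma V\le25Z/(16\gamma)$. ∎

**Theorem 2.** Put $X=\mathbb E\tilde R_T^{u^*}\ge0$. Conditioning on $w_t$ and applying Jensen's inequality gives
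$$\mathbb E\sum_j\lambda_j\gamma_jV_{T,j}^{u^*}\le T^{1-\beta}X^\beta.$$
By (3) and Cauchy–Schwarz, $X\le\frac52\sqrt{C_1T^{1-\beta}X^\beta}+4C_2$. Hence either $X\le8C_2$ or $X^{2-\beta}\le25C_1T^{1-\beta}$. ∎

## Appendix B. Proofs of Corollaries 1 and 2

**Corollary 1.** Take $A_i=De_i$ and $B_i=e_i^\top/D$. Constraint (5) gives $\sum_\eta p_{i,\eta}=1$, and $w_{t,i}=D\sum_\eta p_{i,\eta}y_{i,\eta}$. Identity (9) therefore holds within each coordinate. The proof of Lemma 2 is unchanged, with one relative entropy per coordinate in (8). Thus (10) holds with $\pi_i=k_i=1$.

Tuning by (11) gives the first term of the minimum. For the second, use $\ln(1+x)\le x$ in (10) and apply (11) with
$$X=V_{T,i}^u+2D^2\sum_tg_{t,i}^2\le6D^2\sum_tg_{t,i}^2.$$
The rates can be chosen independently for each coordinate.

For unknown ranges we use the clipping of Cutkosky (2019b). Let $b_{0,i}=\epsilon$ and $b_{t,i}=\max\{b_{t-1,i},2D|g_{t,i}|\}$. Use the rates $2^{-1}/\epsilon,\dots,2^{-J}/\epsilon$. In round $t$, require $p_{i,\eta}=0$ whenever $\eta>1/(2b_{t-1,i})$, and update with $g_{t,i}b_{t-1,i}/b_{t,i}$.

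Every permitted expert satisfies the range condition of Lemma 1. The feasible set only shrinks, and the smallest rate is always permitted, so Lemma 2 still holds. The surviving rates form a geometric grid from at least $1/(4b_{T,i})$ down to at most $1/(2Tb_{T,i})$. Hence (11) applies with $8bZ$ in place of $4bZ$. Clipping decreases the variances, and changes the regret of coordinate $i$ by at most $\sum_t(b_{t,i}-b_{t-1,i})\le b_{T,i}$. ∎

**Corollary 2.** Use the full atoms $aa^\top$ for $a\in\mathcal N$ and $\pm e_ke_l^\top$ for $k,l\le d$, with a uniform prior and $b_j=DG$. Each has the form $(Da)(a'^\top/D)$ for unit vectors $a,a'$, so it is well scaled, and $Z_j=O(Z)$.

Replace each basis vector $a_i$ by its approximation $\tilde a_i$. These approximations are distinct. The residual $E=I-\sum_i\tilde a_i\tilde a_i^\top$ satisfies $\sum_{k,l}|E_{kl}|\le d\|E\|_F\le1/T$. We obtain an exact decomposition by giving total weight at most $1/T$ to the atoms $\pm e_ke_l^\top$. They contribute $O(DGZ)$ to (3).

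Finally, the triangle inequality gives $\sqrt{V_T^u(\tilde a_i)}\le\sqrt{V_T^u(a_i)}+DG$. ∎

## Appendix C. Proofs of the Lower Bounds

We first take $d=n=2^\ell$. Set
$$\tau=\lfloor T/n\rfloor\ge n^2,\qquad L=\ln(KT^3),\qquad s=\frac1{100nL\sqrt\tau},\qquad W=[-s,s]^n.$$
Note that $L\ge1+\ell/4$.

### C.1 The Norms

Let $\Pi_k$ be the orthogonal projection onto vectors that are constant on each of the $2^k$ dyadic intervals of $\{1,\dots,n\}$. Define
$$H_0=I+\sum_{k=0}^{\ell-1}2^k(I-\Pi_k).$$
Its eigenvalues are $1$, with multiplicity one, and $2^k$, with multiplicity $2^{k-1}$ for $1\le k\le\ell$. The Walsh basis, whose entries are $\pm n^{-1/2}$, diagonalizes every $\Pi_k$. Therefore
$$I\preceq H_0\preceq nI,\qquad \operatorname{tr}H_0^{-1}=1+\ell/2,\qquad (H_0^{-1})_{ii}=(1+\ell/2)/n. \tag{12}$$

The indicator of $\{i,\dots,n\}$ is nonconstant on at most one interval of level $k$. Its squared distance from the range of $\Pi_k$ is thus at most $n2^{-k}/4$. It follows that
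$$\|\mathbf 1_{\{i,\dots,n\}}\|_{H_0}^2\le n(1+\ell/4)\le nL. \tag{13}$$

Let $\mathcal H$ consist of the matrices $\operatorname{diag}(\sigma)H_0\operatorname{diag}(\sigma)$ for $\sigma\in\{\pm1\}^n$. All of them satisfy (12).

### C.2 The Losses

Split the first $n\tau$ rounds into $n$ blocks of length $\tau$, and draw independent uniform signs $\varepsilon_t$. Let $\sigma_i$ be minus the sign of their sum over block $i$, with ties broken by an independent fair coin. The $\sigma_i$ are independent and uniform. Put
$$H=\operatorname{diag}(\sigma)H_0\operatorname{diag}(\sigma),\qquad u=s\sigma,\qquad m_i=s(\sigma_1,\dots,\sigma_{i-1},0,\dots,0),\qquad x_i=u-m_i.$$
By (13), $\|x_i\|_H^2\le nLs^2$.

Let $M=2nI-H$, so that $nI\preceq M\preceq2nI$. Put $Q(z)=\frac12\|z\|_M^2$ and $\kappa=25nLs^2$. Writing $Q^*$ for the convex conjugate, define
$$\phi_i(z)=\sup_\theta\Big(\theta^\top z-\max\{Q^*(\theta),\ \theta^\top x_i-\kappa\}\Big).$$
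This convex function has three properties.

1. We have $0\le\phi_i\le Q$ and $\phi_i(x_i)\le\kappa$. Nonnegativity follows by taking $\theta=0$.
2. If $x_i^\top Mz-Q(z)\le\kappa$, then $\phi_i(z)=Q(z)$, as is seen by taking $\theta=Mz$. Since $\phi_i\le Q$, its only subgradient there is $Mz$.
3. Every subgradient $\theta$ at $z$ has $\|\theta\|\le4n\|z\|$. Indeed, $\theta^\top z=\phi_i(z)+\phi_i^*(\theta)\ge Q^*(\theta)\ge\|\theta\|^2/(4n)$.

In block $i$, the loss is
$$f_t(w)=\varepsilon_tw_i+\tfrac12\|w-m_i\|_H^2+\phi_i(w-m_i).$$
In any leftover rounds it is $\frac12\|w-u\|_H^2$, which contributes nonnegative regret.

All losses are $1$-strongly convex in $\|\cdot\|_H$. On $W$, the part of a subgradient other than $\varepsilon_te_i$ has Euclidean norm at most
$$5n\cdot2s\sqrt n\le\frac1{10\sqrt n}. \tag{14}$$
By (12), the squared $H^{-1}$-norm of a subgradient is at most $1.21(1+\ell/2)/n<2\ell/n$. The losses are therefore $(H,G)$-regular with $G^2=2\ell/n$.

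### C.3 Queries Do Not Find the Valley

Run the algorithm, with the same internal randomness, on the reference losses
$$\tilde f_t(w)=\varepsilon_tw_i+n\|w-m_i\|^2.$$
Consider a query $w$ in block $i$ of this run, and put $z=w-m_i$. This vector is independent of $\sigma_{i+1},\dots,\sigma_n$. By Hoeffding's inequality, except with probability $e^{-L}$,
$$x_i^\top z\le s(1+\sqrt{2L})\|z\|\le s\sqrt{6L}\,\|z\|.$$
In that case,
$$x_i^\top Mz-Q(z)\le\big(2ns\sqrt{6L}+\sqrt n\|x_i\|_H\big)\|z\|-\tfrac n2\|z\|^2\le24nLs^2+\|x_i\|_H^2\le\kappa.$$
By property 2, $f_t$ and $\tilde f_t$ then give the same value and subgradient at $w$. A union bound over at most $KT$ queries shows that the two runs coincide through round $n\tau$, except with probability $T^{-2}$.

### C.4 Proof of Theorem 5

In the reference run, $w_t$ is independent of $\varepsilon_t$. In the true run, $f_t(w_t)\ge\varepsilon_tw_{t,i}$, and $|w_{t,i}|\le s$ in both runs. Hence
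$$\mathbb E\sum_{t\le n\tau}f_t(w_t)\ge-2s/T.$$

By property 1, $f_t(u)\le\varepsilon_tu_i+26nLs^2$. A sum $S$ of $\tau$ random signs has $\mathbb ES^2=\tau$ and $\mathbb ES^4\le3\tau^2$, so Hölder's inequality gives $\mathbb E|S|\ge\sqrt{\tau/3}$. Consequently,
$$\mathbb ER_T^u\ge sn\sqrt{\tau/3}-26n^2\tau Ls^2-\frac{2s}T\ge\frac1{100L}\Big(\frac1{\sqrt3}-0.26-\frac1{16}\Big)\ge\frac1{400L}. \tag{15}$$The losses were drawn independently of the algorithm, so some fixed realization attains this bound. Substituting $G^2=2\ell/n$ proves the theorem for $d=n$.

For $d>n$, extend $H$ by the identity and add half the squared norm of the extra coordinates to each loss. Let those coordinates range over a sufficiently small cube. The strict inequality following (14) preserves regularity, and the regret against $(u,0)$ can only increase. ∎

### C.5 Proof of Theorem 6

Use the losses above on the first $n$ coordinates, with $K=1$ and thus $L=3\ln T$. Their subgradients have norm at most $1.1$. After rescaling the cube by $s$ and the gradients by $1.1$, the additive term in the assumed guarantee becomes $1.1s\sqrt{nT}/15$. This is at most $1/(800L)$, because $T\le2n\tau$.

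Let $a_1,\dots,a_n$ be the Walsh vectors multiplied by $\operatorname{diag}(\sigma)$. They diagonalize $H$, with eigenvalues $\nu_i$. By (14), $|a_i^\top g_t|\le1.1/\sqrt n$. The remaining coordinates have zero variance. With $X_i=\sum_t(a_i^\top(w_t-u))^2$, strong convexity and (12) give
$$R_T^u\le\sum_{i=1}^n\Big(1.1\,\alpha\sqrt{X_i/n}-\tfrac12\nu_iX_i\Big)+\frac1{800L}\le\frac{1.21\,\alpha^2}{2n}\operatorname{tr}H^{-1}+\frac1{800L}\le\frac{\alpha^2\ell}n+\frac1{800L}.$$
Comparison with (15) yields $\alpha^2\ge n/(800\,\ell L)$. ∎

## References

- K. Asgari (2026). Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- L. Chen, H. Luo and C.-Y. Wei (2021). Impossible tuning made possible: a new expert algorithm and its applications. *COLT*.
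- A. Cutkosky (2019a). Combining online learning guarantees. *COLT*.
- A. Cutkosky (2019b). Artificial constraints and hints for unbounded online learning. *COLT*.
- A. Cutkosky (2020). Adaptive online learning with varying norms. arXiv:2002.03963.
- A. Cutkosky and F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- D. Donoho and I. Johnstone (1994). Ideal denoising in an orthonormal basis chosen from a library of bases. *C. R. Acad. Sci. Paris*.
- J. Duchi, E. Hazan and Y. Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- T. van Erven, W. M. Koolen and D. van der Hoeven (2021). MetaGrad: adaptation using multiple learning rates in online learning. arXiv:2102.06622.
- J. Grand-Clément, J. Kwon and F. Orabona (2026). Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531.
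- E. Hazan, A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- W. M. Koolen and T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.
- W. M. Koolen, M. K. Warmuth and J. Kivinen (2010). Hedging structured concepts. *COLT*.
- Z. Mhammedi, W. M. Koolen and T. van Erven (2019). Lipschitz adaptivity with multiple learning rates in online learning. *COLT*.
- S. Shalev-Shwartz and S. M. Kakade (2008). Mind the duality gap: logarithmic regret algorithms for online optimization. *NeurIPS*.
- G. Wang, S. Lu and L. Zhang (2020a). Adaptivity and optimality: a universal algorithm for online convex optimization. *UAI*.
- G. Wang, S. Lu, Y. Hu and L. Zhang (2020b). Adapting to smoothness: a more universal algorithm for online convex optimization. *AAAI*.
- W. Yang, M. Schliserman, P. Zhao, T. Koren and L. Zhang (2026). Revisiting universal online convex optimization. arXiv:2612.49342.
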